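# QUADRATIC PROGRAMMING WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

## HOW MUCH ASYMMETRY DANTZIG'S ALGORITHM TOLERATES

The algorithm of Dantzig (1961) for convex quadratic programs never evaluates its objective. It pivots in a linear system built from the constraints and a matrix $C$, and the same pivots can be made when $C$ is not symmetric. Symmetry serves to prove that they come to an end, because it supplies an objective that decreases. We ask how much of the symmetry is needed, and whether the answer depends on the rule for selecting the incoming variable.

Cottle and Dantzig (1968) treated asymmetric matrices by a different method, in which the dual variables also take part in the ratio test. For the 1961 algorithm with symmetric $C$, Chang and Cottle (1980) proved that the least-index rule is finite even under degeneracy. Csizmadia, Csizmadia and Illés (2018) did the same for a class of rules that includes last-in-first-out. Bemporad (2026) carried the dual form of the algorithm, that of Goldfarb and Idnani (1983), over to asymmetric matrices, where its steps remain well defined but the guarantee of termination is lost. We know of no earlier bound on the asymmetry that either form can bear.

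We measure asymmetry by an angle $\theta(C)$, which is zero exactly for symmetric matrices. For solvable, nondegenerate problems in $n$ variables, with $C$ positive semi-definite and $\theta(C)<\pi/2$, we prove the following.

1. If $\theta(C)\le\pi/n$, the algorithm is finite when it always selects the most recently dropped of the eligible variables.
2. No rule tolerates more. For $n\ge3$, any larger bound on the angle admits a problem on which every rule cycles.
3. Dantzig's own rule and the least-index rule tolerate only an exponentially small angle. Like all rules they are finite up to $\pi/2^{n+1}$. For $n\ge6$ they can cycle under any bound larger than $\pi/2^{\lfloor n/3\rfloor}$.

For positive definite problems with sign constraints only, we also determine the individual matrices for which the solution can always be reached.

Two sources of asymmetric problems may be mentioned.

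*Equilibrium:* In market and traffic models with linear marginal costs, the effect of one activity on the cost of another need not equal the reverse effect.

*Games:* A strongly monotone linear-quadratic game with shared constraints leads to the conditions $Fz+f=G^Tx$, $y=Gz-h\ge0$, $x\ge0$, $x^Ty=0$. Eliminating $z$ gives our problem with $C=GF^{-1}G^T$ and $\theta(C)\le\theta(F)$. Started at $x=0$, the algorithm is then that of Goldfarb and Idnani.

## PRELIMINARIES:

Write $C=S+K$, with $S$ symmetric and $K$ skew-symmetric. We call $C$ positive definite or semi-definite when $S$ is, and we always assume the latter. For a complex vector $z=u+\mathrm iv$,

$$(1)\qquad z^*Cz=u^TSu+v^TSv+2\mathrm i\,u^TKv .$$

Definition: The *angle* $\theta(C)$ is the least $\theta$ such that all the numbers $z^*Cz$ lie in the closed sector $|\arg|\le\theta$.

A plane rotation through $\pm\theta$, with $0\le\theta<\pi/2$, has angle $\theta$. For positive definite $C$, $\tan\theta(C)$ is the spectral norm of $S^{-1/2}KS^{-1/2}$, so the angle is less than $\pi/2$ and depends continuously on $C$. The angle is not increased by adding a symmetric positive semi-definite matrix, by passing to $G^TCG$, or by inversion. For the last, note that $z^*C^{-1}z$ is the conjugate of $w^*Cw$ when $z=Cw$.

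If $\theta(C)<\pi/2$, then for real $\xi$,

$$(2)\qquad \xi^TC\xi=0\quad\text{implies}\quad \xi^TC=0 .$$

Indeed $S\xi=0$, and (1) with $z=\xi+\mathrm i\varepsilon v$ gives $\xi^TKv=0$ as $\varepsilon\to0$.

PROBLEM: *Find $x\ge0$ and $y\ge0$ in $\mathbb R^n$, and $\mu$ in $\mathbb R^m$, with $x_jy_j=0$ for all $j$ and*

$$(3)\qquad Ax=b,\qquad y=Cx+c-A^T\mu .$$

For symmetric $C$ these are the optimality conditions for minimizing $\frac12x^TCx+c^Tx$. A basis of (3) will always contain all the $\mu_i$. It is *complementary* if it contains exactly one of each pair $x_j,y_j$. It is *feasible* if its basic solution has $x\ge0$, whatever the signs of $y$.

**We assume throughout** that $A$ has rank $m$, that $\theta(C)<\pi/2$, that the Problem has a solution, and that it is *nondegenerate*: in every basic solution of (3), the basic $x_j$ and $y_j$ are nonzero. The last condition holds for almost all $(b,c)$. We allow $m=0$. It is well known that for $m=0$ and positive definite $C$ there is exactly one solution for every $c$.

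*The Cyclic Inequality.* The following property is known as $L$-cyclic monotonicity, and its connection with the angle goes back to Asplund (1970). We include the short proof.

THEOREM 1: *Let $(x^k,\mu^k,y^k)$ satisfy (3) for $k=1,\dots,L$, where $L\ge2$, and put $x^0=x^L$. If $\theta(C)\le\pi/L$, then*

$$(4)\qquad \sum_{k=1}^L (x^{k-1}-x^k)^Ty^k\le0 .$$

PROOF: The terms in $c$ cancel and those in $\mu^k$ vanish, so $y^k$ may be replaced by $Cx^k$. Expand $x^k=\sum_{t=0}^{L-1}\omega^{tk}z_t$, where $\omega=e^{2\pi\mathrm i/L}$. The sum becomes

$$-L\sum_{t=1}^{L-1}(1-\omega^t)\,z_t^*Cz_t .$$

The argument of $1-\omega^t$ is $\pi t/L-\pi/2$, which is at most $\pi/2-\pi/L$ in absolute value. Each product $(1-\omega^t)z_t^*Cz_t$ therefore has non-negative real part. ∎

*Passing from One Complementary Basis to the Next.* Take a feasible complementary basis with $y_s<0$. A *move* increases one nonbasic variable, adjusting the basic ones, until either $y_s$ or a basic $x_r$ reaches zero and drops from the basis. The first move increases $x_s$. Whenever an $x_r$ drops, the next move increases $y_r$. The moves up to the dropping of $y_s$ form the *major cycle* that introduces $s$.

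That this works without symmetry is essentially contained in Cottle and Dantzig (1968). We need the following form.

THEOREM 2: *During a major cycle neither $x_s$ nor $y_s$ decreases. On each move, for every $j\ne s$, one of $x_j,y_j$ stays at zero. The major cycle ends at a feasible complementary basis, in which $x_s$ is the only new basic $x$-variable.*

PROOF: Let $(\xi,\eta)$ be the rates of change of $(x,y)$ on a move. By (3), $\xi^T\eta=\xi^TC\xi\ge0$, and the same holds for linear combinations of such directions. As long as $x_s$ has not dropped, the statement about $j\ne s$ holds by construction, so $\xi^T\eta=\xi_s\eta_s$.

We show by induction that $\xi_s$ and $\eta_s$ are non-negative and not both zero; in particular $x_s$ never drops. On the first move this follows from $\xi_s=1$. Suppose it holds on a move that drops $x_r$, and let $(\xi',\eta')$ belong to the next move. Then $\xi_r<0$, $\eta_r=0$, $\xi'_r=0$ and $\eta'_r=1$. For $j\neq r,s$, the same member of the pair stays at zero on both moves. Hence $(\xi'+\lambda\xi)^T(\eta'+\lambda\eta)\ge0$ reads

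$$(5)\qquad (\xi'_s+\lambda\xi_s)(\eta'_s+\lambda\eta_s)\ge\lambda|\xi_r|>0\qquad(\lambda>0).$$

Neither factor vanishes for $\lambda>0$, and one is positive for large $\lambda$. So both are positive for all $\lambda>0$, and $\xi'_s,\eta'_s\ge0$. If both were zero, (5) would fail for small $\lambda$.

Suppose nothing stops a move. Then $\xi\ge0$ and $\eta_s=0$, so $\xi_s>0$ and $\xi^TC\xi=0$. By (2), $\xi^Ty=\xi^Tc$ at every solution of (3). This number is non-negative at a solution of the Problem, but equals $\xi_sy_s<0$ at the current point. Thus every move is stopped.

Each move after the first that drops an $x_r$ lowers the number of basic $x$-variables, so $y_s$ eventually drops. ∎

## THE ALGORITHM:

STEP 1. Start at any feasible complementary basis, such as the one determined by a basic feasible solution of $Ax=b$. Place the indices of the nonbasic $x_j$ in a stack, in any order.

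STEP 2. If $y\ge0$, stop; the Problem is solved. Otherwise let $s$ be the *highest index in the stack* with $y_s<0$, that is, the one nearest the top. Remove it from the stack.

STEP 3. Carry out the major cycle that introduces $s$. As each $x_r$ drops, put $r$ on top of the stack. Return to Step 2.

We call this selection the *stack rule*. It is the last-in-first-out rule of Zhang (1991), a relative of the recursive rule of Bland (1977) and of the Edmonds–Fukuda rule; see Fukuda (1982). *Dantzig's rule* takes the most negative $y_s$, and the *least-index rule* takes the first negative one. A *run* is any succession of major cycles, whatever the selections. It is *closed* if it returns to its first basis.

THEOREM 3: *If $\theta(C)\le\pi/n$, the algorithm with the stack rule is finite. More generally, suppose Step 2 considers only the indices in a set $E$, stopping when $y_j\ge0$ for all $j\in E$. Then the algorithm is finite if $|E|\,\theta(C)\le\pi$.*

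PROOF: Suppose the run is infinite. We shall pick out at most $|E|$ of its points that contradict Theorem 1.

Let $J\subseteq E$ consist of the indices introduced infinitely often. After discarding an initial part of the run, only members of $J$ enter or drop. For each $j\notin J$, either $x_j=0$ throughout or $y_j=0$ throughout, so these indices contribute nothing to (4).

At the start of every major cycle the stack contains a member of $J$, namely the one about to be introduced. Call the lowest member of $J$ in the stack the *senior*. It remains senior until it is introduced, as it eventually must be. Let $i_1,i_2,\dots$ be the successive seniors; by Theorem 2, $i_{k+1}\ne i_k$. From the major cycle that ends the term of $i_k$, choose a point $(x^k,y^k)$ as follows.

*Case 1: The stack contains other members of $J$.* Take the point at which the major cycle starts. These other members lie above $i_k$ and were passed over, so they have $y_j^k>0$. The lowest of them is $i_{k+1}$.

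*Case 2: The stack contains no other member of $J$.* Some $x_r$ must drop in this major cycle, since the next one has a senior. The first to drop has index $i_{k+1}$. Take the point at which the first move ends. There $x^k_{i_k}>0$, and $y^k_j=0$ for all $j\in J$ other than $i_k$.

In both cases $x^k\ge0$ and

$$(6)\qquad x^k_{i_{k+1}}=0,\qquad y^k_{i_k}<0,\qquad y^k_j\ge0\ \text{ and }\ x^k_jy^k_j=0\quad(j\in J,\ j\ne i_k).$$

Among any $|J|+1$ successive seniors two are equal. After renumbering, $i_{L+1}=i_1$ with $2\le L\le|J|$. Put $x^0=x^L$. Then $x^{k-1}_{i_k}=0$ for $k=1,\dots,L$, and (6) gives

$$(7)\qquad (x^{k-1}-x^k)^Ty^k=-x^k_{i_k}y^k_{i_k}+\sum_{j\in J,\ j\ne i_k}x^{k-1}_jy^k_j .$$

All terms on the right are non-negative. Since $\theta(C)\le\pi/L$, Theorem 1 forces them all to vanish.

The first term is positive in Case 2, so all $L$ points fall under Case 1. The vanishing of the other terms, together with $x^{k-1}_{i_k}=0$, shows that $x^k_j=0$ implies $x^{k-1}_j=0$. Going around the cycle, we find that all the $x^k$ have the same zeros. They therefore belong to the same complementary basis. This is impossible, since $y^1_{i_2}>0$ and $y^2_{i_2}<0$. ∎

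If the selection is left to chance, $n$ may be replaced by the number of variables that the solution uses.

THEOREM 4: *Let a solution $x^*$ have $k$ positive components, and let $k\,\theta(C)\le\pi$. Then some run leads to it from every feasible complementary basis. If $s$ is always drawn uniformly from the indices with $y_s<0$, the algorithm terminates with probability one.*

PROOF: Apply Theorem 3 with $E=\{j:x^*_j>0\}$. The run stops at a point with $y_j\ge0$ on $E$, where

$$0\le(x-x^*)^T(y-y^*)=-x^Ty^*-y^Tx^* .$$

All the products $x_jy^*_j$ and $y_jx^*_j$ are non-negative, so they vanish. By nondegeneracy, $(x^*,y^*)$ is zero in every currently nonbasic variable, and hence is the current basic solution. Random selection thus defines a finite Markov chain in which an absorbing state is accessible from every state. ∎

For an arbitrary rule there is a much weaker guarantee.

THEOREM 5: *A closed run of $\ell$ major cycles requires $\theta(C)>\pi/(2\ell)$. Hence every rule is finite if $\theta(C)\le\pi/2^{n+1}$.*

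PROOF: In a closed run as many $x$-variables drop as enter, so there are $2\ell$ moves. By Theorem 2, a move from $x$ to $(x',y')$ has

$$(x-x')^Ty'=-y'_s(x'_s-x_s)\ge0 .$$

At least one major cycle begins with a move that drops an $x_r$, and for that move the inequality is strict. So (4) fails with $L=2\ell$. An infinite run contains a closed run with $\ell\le2^n$, because there are at most $2^n$ complementary bases. ∎

## CYCLING:

We show first that the constant $\pi$ in Theorems 3 and 4 cannot be increased.

THEOREM 6: *Let $n\ge3$ and $\pi/n<\theta<\pi/2$. There is a nondegenerate problem with $m=0$, $C$ positive definite and $\theta(C)\le\theta$, whose solution cannot be reached from any other feasible complementary basis. In particular, no rule terminates from $x=0$.*

PROOF: Let

$$(8)\qquad N_{jk}=\cos\!\big(2\pi(j-k)/n-\theta\big)+\varepsilon\delta_{jk},\qquad\varepsilon>0 .$$

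Then $N=G^TRG+\varepsilon I$, where $R$ is the rotation through $\theta$ and the columns of $G$ are the plane unit vectors at the angles $2\pi j/n$. So $N$ and $C=N^{-1}$ are positive definite, with angle at most $\theta$. Since $|2\pi/n-\theta|<\theta$, we can choose $\varepsilon$ so small that $N_{j+1,j}>N_{jj}$, with indices read modulo $n$.

Let $c=-C\mathbf 1$. Then (3) reads $x=\mathbf 1+Ny$, and the solution is $x=\mathbf 1$, with all $n$ of the $x_j$ basic. By Theorem 2 it can be entered only from a feasible complementary basis with a single nonbasic $x_j$. But such a basis would have

$$x_{j+1}=1-N_{j+1,j}/N_{jj}<0 .$$

These strict inequalities survive a small change in $c$ that makes the problem nondegenerate. ∎

For $n=3$ this resembles the cyclic competition of three species studied by May and Leonard (1975). For cycles in such models see also Bortolan, Kalita, Langa and Moura (2026).

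*The Customary Rules.* By Theorem 5, a closed run at an exponentially small angle must be exponentially long. We obtain one from the description of a regular polygon by reflections, due to Ben-Tal and Nemirovski (2001); see also Kaibel and Pashkovich (2011). Bach, Disser, Huiberts and Mosis (2026) use a polyhedron with a large plane shadow in a similar way for convex maximization. Our difficulty is that moves into the interior of the polygon are also eligible. Extra constraints, the $g_k$ below, keep the rule from selecting them.

THEOREM 7: *Let $n\ge6$ and $\pi/2^{\lfloor n/3\rfloor}<\theta<\pi/2$. There is a nondegenerate problem with $m=0$, $C$ positive definite and $\theta(C)\le\theta$, on which Dantzig's rule and the least-index rule both cycle when started at $x=0$.*

PROOF: We may assume $n=3d+3$ with $d\ge1$, since idle variables with $y_j=x_j+1$ can be appended. Put $\beta=\pi/2^d$ and fix $\varphi$ with $\beta/2<\varphi<\theta$. We first build a closed run for the least-index rule in a problem with $n-1$ variables and some equations. Nondegeneracy will be arranged at the end.

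*(a) The constraints.* Identify the plane with the complex numbers, and write $\langle\ ,\ \rangle$ for its real inner product. Let $\Pi$ be the regular polygon with $2^{d+1}$ sides whose side $t$ has midpoint $e^{\mathrm it\beta}$. A side is called even or odd according to $t$. For $k=1,\dots,d$ put

$$\alpha_k=\pi/2^{k-1},\qquad a_k=e^{\mathrm i\alpha_k},\qquad \nu_k=-\mathrm ia_k .$$

The $k$-th *mirror* is the line through $0$ and $a_k$; its normal is $\nu_k$. Given a point $p=p_0$ of the plane and real numbers $u_1,\dots,u_d$, define

$$(9)\qquad\begin{aligned}
&p_k=p_{k-1}+2u_k\nu_k, && v_k=u_k+\langle\nu_k,p_{k-1}\rangle, && g_k=1-\langle a_k,p_{k-1}\rangle,\\
&g_0=1-\langle1,p\rangle, && f=1-\langle e^{\mathrm i\beta},p_d\rangle .
\end{aligned}$$

The variables, in order of increasing index, are

$$(10)\qquad x=(f;\ u_d,v_d,g_d;\ \dots;\ u_1,v_1,g_1;\ g_0).$$

Since $p=1-g_0+\mathrm i(v_1-u_1)$, we can write $p=1+Gx$ with $G$ linear, and the affine map $(p,u)\mapsto x$ is one-to-one. Its image has dimension $d+2$. Describe it as $Ax=b$, with $2d$ independent rows.

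Let $R$ be the rotation through $-\varphi$, and let $C=G^TRG$, so that $\theta(C)\le\varphi$. Choose $c$ so that for every direction $\delta x$ with $A\,\delta x=0$,

$$(11)\qquad y^T\delta x=(Cx+c)^T\delta x=\langle Rp,\delta p\rangle+\varepsilon\sum_{k=1}^d4^{-k}\,\delta u_k ,$$

where $\varepsilon>0$ is small.

*(b) A circuit of vertices.* Lift each $p$ on the boundary of $\Pi$ by taking $u_k=\max(0,-\langle\nu_k,p_{k-1}\rangle)$. Then $v_k=\max(0,\langle\nu_k,p_{k-1}\rangle)$. The point $p_k$ is $p_{k-1}$ or its reflection in the $k$-th mirror, whichever has $\langle\nu_k,p_k\rangle\ge0$. By induction, $0\le\arg p_k\le\alpha_k$. The reflections preserve $\Pi$ and the parity of its sides, so the lifted point has $x\ge0$.

The rays through the midpoints of the even sides cut the plane into $2^d$ sectors, which the reflections permute. Within one sector the same reflections are used, so the lift is affine there. Its zeros are as follows.

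- In the interior of a sector, exactly one of $u_k,v_k$ vanishes for each $k$.
- At the midpoint of an even side, both vanish for exactly one $k$, which we call the *level* of the side. To see this, note that both vanish just when $p_{k-1}$ is on the $k$-th mirror. If this never happened, then $0<\arg p_k<\alpha_k$ for all $k$, whereas $\arg p_d$ is a multiple of $\alpha_d=2\beta$. Once it happens, $p_k$ has argument $\alpha_k$ or $0$ and all later points have argument $0$, so it cannot happen again.
- The variable $f$ vanishes exactly on the odd sides.
- On an even side of level $k$ exactly one of the $g_j$ vanishes. It is $g_k$, except on the side through $1$, which has level 1 and where it is $g_0$. Indeed, if $q$ is the midpoint of the side and $j\ge1$, then $p_{j-1}$ lies on the even side with midpoint $q_{j-1}$, so $g_j=0$ just when $q_{j-1}=a_j$. Off the even sides no $g_j$ vanishes.

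Traverse the boundary counterclockwise. Call the lifts of the first endpoint, the midpoint and the last endpoint of each even side *stations*. Exactly $d+2$ variables vanish at a station, and exactly $d+1$ between consecutive stations.

In a given sector, let $z_j$ be the member of the pair $u_j,v_j$ that vanishes. Let $\rho_j$ be the identity if $z_j=u_j$, and the $j$-th reflection if $z_j=v_j$. By (9), everywhere on $Ax=b$,

$$(12)\qquad p_j=\rho_jp_{j-1}+2z_j\nu_j .$$

Thus the equations $z_1=\dots=z_d=0$ determine $u$ from $p$. The two remaining zeros of a station then place $p$ on two non-parallel lines: those of two adjacent sides, or those of a side and the ray through its midpoint. So each station is a nondegenerate basic feasible solution of $Ax=b$, $x\ge0$, and consecutive stations are joined by an edge.

*(c) The circuit is a closed run.* In the complementary basis at a station, $y_j$ is the value of (11) on the edge direction that raises the nonbasic $x_j$ by one unit. One nonbasic variable leads *forward* along the circuit, and one leads *backward*.

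On side $t$ the forward direction is $\mathrm ie^{\mathrm it\beta}$, and $|\arg p-t\beta|\le\beta/2<\varphi$. Hence

$$(13)\qquad \langle Rp,\mathrm ie^{\mathrm it\beta}\rangle=-|p|\sin(\varphi+t\beta-\arg p)<0 .$$

For small $\varepsilon$, (11) is therefore negative in the forward direction along the whole circuit. In particular, at each station the backward variable has $y_j>0$.

If the forward variable $x_s$ is introduced, $y_s$ stays negative up to and including the next station. There a variable $x_r$ drops, and it is the backward variable of that station. On the following move $x$ cannot change, since the basic columns of $A$ are independent. That move raises $y_r$ to its positive value in the complementary basis of the new station, and $y_s$ drops.

*(d) The least-index rule follows the circuit.* We check that every nonbasic variable preceding the forward one in (10) has a positive $y$. Consider an even side of level $k$.

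*First endpoint.* The forward variable is $f$, and nothing precedes it.

*Midpoint.* Here $p_{k-1}$ crosses the $k$-th mirror, so the forward and backward variables are $u_k$ and $v_k$ in some order. It remains to consider $z_j$ for $j>k$. Raising $z_j$ by one unit leaves $p,u_1,\dots,u_{j-1}$ fixed and gives $\delta u_j=1$. By (12), $|\delta p_l|=2$ for $l\ge j$, and so $|\delta u_l|\le2$ for $l>j$. The value of (11) is at least

$$\varepsilon\Big(4^{-j}-2\sum_{l>j}4^{-l}\Big)>0 .$$

*Last endpoint.* The forward variable is the vanishing $g$, and the backward variable is $f$. It remains to consider $z_j$ for $j\ge k$. While $z_j$ is raised, this $g$ and $z_1,\dots,z_{k-1}$ stay at zero, so $p$ moves along the line of the even side. Let $q$ be the midpoint of the next odd side, and put $q_l=\rho_l\cdots\rho_1q$, so that $q_d=e^{\mathrm i\beta}$. By (12), the condition $\delta f=0$ reads

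$$\langle q,\delta p\rangle+2\langle q_j,\nu_j\rangle=0 .$$

Since $q$ is interior to a sector, $\langle q_j,\nu_j\rangle>0$. Thus $\langle q,\delta p\rangle<0$, which means that $p$ moves backward. By (13), the value of (11) is positive for small $\varepsilon$.

Fix $\varepsilon$. The closed run is now certified by finitely many strict inequalities among the values of basic variables. These are the signs of $y$ just checked, the positivity of each basic $x_j$ and of each variable just introduced, and $y_s<0$ in the intermediate bases. The run therefore survives any sufficiently small change in the coefficients of (3).

*(e) Removing the equations.* We use a quadratic penalty, as Disser and Mosis (2026) do for linear programs. Consider the problem with $m=0$ and

$$C'=C+MA^TA+M^{-1}I,\qquad c'=c-MA^Tb .$$

The matrix $C'$ is positive definite with angle at most $\varphi$. With $\mu=M(b-Ax)$, the system $y=C'x+c'$ becomes

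$$Ax+M^{-1}\mu=b,\qquad y=(C+M^{-1}I)x+c-A^T\mu .$$

This tends to (3) as $M\to\infty$, so the closed run persists for large $M$.

Let $T$ be the set of indices of the basic $x_j$ at one station. The submatrix $A_T$ is nonsingular and $M^{-1}C'_{TT}\to A_T^TA_T$. We may therefore fix $M$ so large that also $\theta(C'_{TT})\le\pi/2^{|T|+1}$. Then perturb $c'$ slightly to make the problem nondegenerate.

*(f) Starting from zero.* Let $h_j=0$ for $j\in T$, and $h_j=H>0$ for the other $j<n$. Adjoin a last variable $x_n$, and replace the system by

$$(14)\qquad y=C'x+c'+h(1-x_n),\qquad y_n=-h^Tx+\Lambda(x_n-1),$$

where $x$ and $y$ still denote the first $n-1$ components.

Choose $H$ so large that $y_j>0$ for all $j\notin T$, $j<n$, in each of the finitely many complementary basic solutions supported in $T$. From the origin, the least-index rule then works on the subproblem in $T$ alone until that is solved. By Theorem 5 it does solve it, and the unique solution is the one with all of $T$ basic.

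Next $x_n$ is introduced. It rises to 1 without changing $x_T$. From then on $y_n=0$, so $x_n=1+h^Tx/\Lambda$ never drops, and

$$y=(C'-hh^T/\Lambda)x+c' .$$

For large $\Lambda$ the rule now follows the closed run forever.

The complex quadratic form of the matrix in (14) is

$$z^*(C'-hh^T/\Lambda)z+\Lambda\,|z_n-h^Tz/\Lambda|^2 .$$

For large $\Lambda$ this matrix is thus positive definite, with angle less than $\theta$. A last small change in the constant terms makes the problem nondegenerate without altering the run.

*(g) Dantzig's rule.* Substitute $x_j=\lambda^j\tilde x_j$ and $\tilde y_j=\lambda^jy_j$. This changes neither the angle nor the major cycles. For small $\lambda>0$, in each of the finitely many complementary bases the most negative $\tilde y_j$ is the first negative one. The two rules then coincide. ∎

## INDIVIDUAL MATRICES:

The angle gives a guarantee for a whole class of matrices. For a single matrix and $m=0$, the obstruction found in Theorem 6 turns out to be the only one.

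THEOREM 8: *Let $m=0$ and let $C$ be positive definite. The following are equivalent.*

*(i) For every $c$ giving a nondegenerate problem, some run leads to the solution from every feasible complementary basis.*

*(ii) If $N$ is the inverse of a principal submatrix of $C$, and $i_1,\dots,i_L$ are distinct indices of it with $L\ge2$, then*

$$(15)\qquad N_{i_2i_1}N_{i_3i_2}\cdots N_{i_1i_L}\le N_{i_1i_1}N_{i_2i_2}\cdots N_{i_Li_L}$$

*whenever all the factors on the left are positive.*

PROOF: Suppose (ii) fails for $N=(C_{TT})^{-1}$ and $J=\{i_1,\dots,i_L\}\subseteq T$. Then there are positive numbers $x^*_i$, $i\in J$, such that, cyclically,

$$x^*_{i_{k+1}}<x^*_{i_k}N_{i_{k+1}i_k}/N_{i_ki_k}.$$

Choose $c$ so that the solution has these components, together with $x^*_j=H$ on $T\setminus J$ and $y^*_j=H$ outside $T$.

Consider the bases, complementary or not, that agree with the basis of the solution in all pairs outside $J$. Their basic solutions differ from $(x^*,y^*)$ by vectors independent of $H$. For large $H$ they all have $x_j>0$ on $T\setminus J$ and $y_j>0$ outside $T$. So the complementary basis with support $T\setminus J$ is feasible, and in a run from it only members of $J$ enter or drop.

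To reach the solution, such a run must pass through a support $T\setminus\{i_k\}$. But there

$$x_{i_{k+1}}=x^*_{i_{k+1}}-x^*_{i_k}N_{i_{k+1}i_k}/N_{i_ki_k}<0 .$$

After a small perturbation of $c$, this shows that (i) fails.

Conversely, assume (ii) and use induction on $n$, the case $n=0$ being trivial. If (i) fails, there is a nonempty family $\mathcal B$ of feasible complementary bases that no run can leave and that does not contain the solution. Let $J$ be the nonempty set of $i$ such that $x_i$ is nonbasic in some member of $\mathcal B$.

To *delete* $i$ will mean to fix $x_i=0$ and ignore $y_i$. For $i\in J$, the induction hypothesis shows that $\mathcal B$ contains the solution $(x^i,y^i)$ of the problem with $i$ deleted. It has $y^i_i<0$, since it does not solve the full problem.

Now *relax* the problem: for $j\notin J$, require $y_j=0$ and let $x_j$ have either sign. Eliminating these $x_j$ leaves a problem with a positive definite matrix. So the relaxed problem has a unique solution $(\hat x,\hat y)$. For the same reason, the relaxed problem with $i\in J$ deleted has a unique solution, which must be $x^i$.

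If $\hat x_i=0$ for some $i\in J$, then $\hat x=x^i$, contrary to $\hat y_i\ge0>y^i_i$. Hence $\hat x_J>0$ and $\hat y=0$, and (3) reads $x=\hat x+Ny$ with $N=C^{-1}$. For $i\in J$ put

$$w^i=\hat x-(\hat x_i/N_{ii})N_i ,$$

where $N_i$ is the $i$-th column of $N$.

Suppose $w^i_J\ge0$. Then $w^i$ solves the relaxed problem with $i$ deleted, so $w^i=x^i$. By nondegeneracy $x_i$ is its only nonbasic $x$-variable, and introducing it moves $x$ along the segment to $\hat x$. No member of $J$ drops on the way, because $\hat x_J>0$. No other variable drops, by the definition of $J$. So $\mathcal B$ contains the solution, a contradiction.

Thus for every $i\in J$ there is another $j\in J$ with $w^i_j<0$, that is,

$$0<\hat x_jN_{ii}<\hat x_iN_{ji}.$$

Follow these links until an index repeats, and multiply the inequalities around the resulting cycle. The product contradicts (15). ∎

For symmetric $C$, condition (15) follows from $N_{ij}^2\le N_{ii}N_{jj}$. It also holds for every triangular positive definite $C$, whatever its angle, since the product on the left is then zero.

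## CONCLUSION:

For symmetric, nondegenerate problems, the selection rule has no bearing on finiteness. Without symmetry it decides the matter. The stack rule tolerates the angle $\pi/n$, which for $n\ge3$ is the most that any rule can, while the tolerance of Dantzig's rule and of the least-index rule is $2^{-\Theta(n)}$. A contrast of the same kind occurs in oriented matroid programming, where the least-index simplex rule can cycle and the Edmonds–Fukuda rule cannot; see Fukuda (1982). Here it occurs with real, nearly symmetric matrices.

Theorem 3 cannot be explained by a substitute objective that every major cycle decreases. For $n\ge12$, Theorem 7 gives closed runs at angles below $\pi/n$, so no such function of the basis exists. The proof rests instead on the fact that an infinite run of the stack rule contains at most $n$ points that already contradict the cyclic inequality.

We have proved finiteness only, and claim no polynomial bound on the number of pivots. The exact tolerance of Dantzig's rule, which lies between $\pi/2^{n+1}$ and $\pi/2^{\lfloor n/3\rfloor}$ for $n\ge6$, remains open.

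## BIBLIOGRAPHY

1. Asplund, E., "A Monotone Convergence Theorem for Sequences of Nonlinear Mappings," *Proceedings of Symposia in Pure Mathematics*, vol. 18, part 1, 1970, pp 1-9.

2. Bach, E., Y. Disser, S. Huiberts and N. Mosis, "An Unconditional Lower Bound for the Active-Set Method in Almost-Linear Programming," arXiv:2507.16648; preliminary version in *Proceedings of SODA*, 2026.

3. Bemporad, A., "Towards a Goldfarb-Idnani Variant for Strongly Monotone Linear-Quadratic Games," arXiv:2605.16002, 2026.

4. Ben-Tal, A. and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," *Mathematics of Operations Research*, vol. 26, 2001, pp 193-205.

5. Bland, R. G., "New Finite Pivoting Rules for the Simplex Method," *Mathematics of Operations Research*, vol. 2, 1977, pp 103-107.

6. Bortolan, M. C., P. Kalita, J. A. Langa and R. O. Moura, "Preventing Cycles in Lotka-Volterra Systems," arXiv:2611.26473, 2026.

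7. Chang, Y.-Y. and R. W. Cottle, "Least-Index Resolution of Degeneracy in Quadratic Programming," *Mathematical Programming*, vol. 18, 1980, pp 127-137.

8. Cottle, R. W. and G. B. Dantzig, "Complementary Pivot Theory of Mathematical Programming," *Linear Algebra and Its Applications*, vol. 1, 1968, pp 103-125.

9. Csizmadia, A., Z. Csizmadia and T. Illés, "Finiteness of the Quadratic Primal Simplex Method When s-Monotone Index Selection Rules Are Applied," *Central European Journal of Operations Research*, vol. 26, 2018, pp 535-550.

10. Dantzig, G. B., *Quadratic Programming: A Variant of the Wolfe-Markowitz Algorithms*, Research Report 2, Operations Research Center, University of California, Berkeley: 1961.

11. Disser, Y. and N. Mosis, "Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method," arXiv:2611.12680, 2026.

12. Fukuda, K., *Oriented Matroid Programming*, Ph.D. thesis, University of Waterloo: 1982.

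13. Goldfarb, D. and A. Idnani, "A Numerically Stable Dual Method for Solving Strictly Convex Quadratic Programs," *Mathematical Programming*, vol. 27, 1983, pp 1-33.

14. Kaibel, V. and K. Pashkovich, "Constructing Extended Formulations from Reflection Relations," *Proceedings of IPCO*, 2011, pp 287-300.

15. May, R. M. and W. J. Leonard, "Nonlinear Aspects of Competition Between Three Species," *SIAM Journal on Applied Mathematics*, vol. 29, 1975, pp 243-253.

16. Zhang, S., "On Anti-Cycling Pivoting Rules for the Simplex Method," *Operations Research Letters*, vol. 10, 1991, pp 189-192.
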